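# A SHORT PROOF OF BAEHR'S ERROR BOUNDS FOR PARTICLE FILTERS OF MEAN-FIELD SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time signal with Gaussian noise, whose drift depends on its own law, can be filtered with $N$ particles while $d$ further particles estimate that law. Baehr stated that, at each fixed time, the $L^p$ error is $\mathcal O(1/\sqrt N+1/\sqrt d)$ uniformly over a class $\mathcal H$ of bounded test functions. The class must have a finite entropy integral, and the drift must be Lipschitz for the seminorm of $\mathcal H$. If the drift depends on the filter instead, the error is $\mathcal O(1/\sqrt N)$. We give a short, self-contained proof of both statements, with explicit constants. It uses one seminorm on random measures, which no sub-Markov kernel can increase and in which each step of the algorithm costs one linear inequality.

**Résumé.** Nous démontrons brièvement les bornes d'erreur de Baehr pour le filtrage particulaire d'un signal à champ moyen. Elles valent à temps fixé, uniformément sur une classe de fonctions bornées d'intégrale d'entropie finie, pour un bruit gaussien et une dérive lipschitzienne relativement à cette classe. La preuve repose sur une semi-norme qu'aucun noyau sous-markovien ne fait croître.

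**Mathematics Subject Classification.** 65C35; 65C05; 62M20; 60G57.

*Keywords and phrases:* nonlinear filtering, Feynman-Kac, mean-field process, empirical process

## INTRODUCTION

Lagrangian models of a turbulent fluid have a drift that depends on an unknown probability law. A particle filter for such a signal must estimate this law and the conditional law of the state together. Baehr [2] proposed two algorithms for this purpose. His main results, Theorems 3.2 and 3.3 of [2], bound their $L^p$ errors with a supremum over a class $\mathcal H$ of test functions inside the expectation. They assume that $\mathcal H$ has a finite entropy integral and that the drift is Lipschitz for the seminorm of $\mathcal H$.

The difficulty is that one step of the filter sends a function of $\mathcal H$ outside $\mathcal H$, so an induction on the stated bound does not close. The argument in [2] is a sketch, which refers to a thesis and to an article in preparation for the details. It expands a nonlinear selection kernel, applies the induction hypothesis to transformed test functions, and divides by a random normalizing constant.

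Without a mean field in the signal, uniform bounds go back to Del Moral and Ledoux [7]; see also [4, Chapter 7] and [6]. There the error is expanded along the Feynman-Kac semigroup, and the covering numbers of each transported class are estimated. For one test function at a time there is a much shorter recursion, found in [3] and [9, Section 1.1]. We borrow its pattern and its normalization identity. Among recent works, [1] treats the algorithm with two particle systems for a single smooth test function, [12] uses a one-step recursion in Wasserstein distance for Lipschitz models, and [5] gives long-time estimates in the Kolmogorov norm under further conditions on the model.

We show that the short recursion proves the full uniform statements, mean field included, once the supremum over test functions in [9] is replaced by a supremum over *kernels*. Section 1 defines this seminorm and reduces every sampling error to the case of independent particles by Jensen's inequality. Section 2 treats independent particles by the classical chaining argument, written out so that the technical lemma of [2] is not assumed. Section 3 proves the two theorems, which keep their numbers from [2]. Section 4 treats random observations, trajectories and acquisition processes.

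## 1. A SEMINORM FOR RANDOM MEASURES

Let $E$ be a measurable space. Let $\mathcal H$ be a class of measurable functions $f:E\to[-1,1]$ containing the constant $1$. As is usual for measurability, $\mathcal H$ is taken countable. Adding pointwise limits of its sequences changes none of the seminorms below. For a finite signed measure $\nu$, put
$$\|\nu\|_{\mathcal H}=\sup_{f\in\mathcal H}|\nu(f)|,\qquad \|\nu\|_{tv}=\sup_{|f|\le1}|\nu(f)|.$$
Fix $p\ge1$ and write $\|U\|_p=\mathbb E(|U|^p)^{1/p}$. A sub-Markov kernel is a nonnegative kernel $K$ on $E$ with $K(x,E)\le1$ for all $x$.

**Definition 1.1** (Kernel seminorm). *For a random finite signed measure $\nu$, set*
$$[\![\nu]\!]=\sup_K\ \mathbb E\big(\|\nu K\|_{\mathcal H}^p\big)^{1/p},$$
*where $K$ ranges over all deterministic sub-Markov kernels.*

The triangle inequality follows from Minkowski's inequality. We use three other properties.

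* **(a)** $\|\nu(1)\|_p\le\mathbb E(\|\nu\|_{\mathcal H}^p)^{1/p}\le[\![\nu]\!]$. Indeed $1\in\mathcal H$, and $K$ may be the identity.
* **(b)** $[\![\nu Q]\!]\le[\![\nu]\!]$ for every deterministic sub-Markov kernel $Q$, since $QK$ is again sub-Markov. Taking $Q(x,\cdot)=G(x)\delta_x$ gives $[\![G\cdot\nu]\!]\le[\![\nu]\!]$ for $0\le G\le1$, where $(G\cdot\nu)(f)=\nu(Gf)$.
* **(c)** If $\|\nu\|_{tv}\le U$, then $[\![\nu]\!]\le\|U\|_p$, since $|Kf|\le1$ for $f\in\mathcal H$.

**Example.** For $\mathcal H=\{1\}$ we get $[\![\nu]\!]=\sup_{0\le f\le1}\|\nu(f)\|_p$. For $p=2$ this is the distance of [9], up to a factor of at most $2$.

Now add a cemetery point $\dagger$ to $E$, and extend every $f\in\mathcal H$ by $f(\dagger)=0$.

**Definition 1.2** (Error of independent sampling). *Set*
$$s_N=\sup\ \Big\|\sup_{f\in\mathcal H}\Big|\frac1N\sum_{i=1}^N\big(f(\zeta^i)-\mathbb Ef(\zeta^i)\big)\Big|\Big\|_p,$$
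*the outer supremum being over all independent $\zeta^1,\dots,\zeta^N$ with values in $E\cup\{\dagger\}$.*

The next lemma says that the supremum over kernels costs nothing when particles are drawn.

**Lemma 1.3** (Sampling). *Suppose that, conditionally on some $\sigma$-algebra, the points $\xi^1,\dots,\xi^N$ of $E$ are independent with laws $\mu_1,\dots,\mu_N$. Then $\nu=\frac1N\sum_i(\delta_{\xi^i}-\mu_i)$ satisfies $[\![\nu]\!]\le s_N$.*

*Proof.* Fix $K$. By conditioning, it suffices to prove $\mathbb E\|\nu K\|_{\mathcal H}^p\le s_N^p$ when the $\mu_i$ are deterministic. Let each particle make one more independent move, to $\zeta^i\sim K(\xi^i,\cdot)$, the missing mass going to $\dagger$. The $\zeta^i$ are independent, and
$$\nu K(f)=\mathbb E\Big[\frac1N\sum_{i=1}^N\big(f(\zeta^i)-\mathbb Ef(\zeta^i)\big)\ \Big|\ \xi^1,\dots,\xi^N\Big].$$
Take absolute values and the supremum over $f$, and move both inside the conditional expectation. Since conditional expectation is a contraction of $L^p$, the result follows. ∎

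## 2. ESTIMATION FOR INDEPENDENT PARTICLES

Let $\mathcal N(\varepsilon,\mathcal H)$ be the supremum, over probability measures $\mu$, of the least number of $L^2(\mu)$-balls of radius $\varepsilon$ that cover $\mathcal H$. Finitely supported $\mu$ are enough for what follows. We assume throughout that
$$I(\mathcal H)=\int_0^1\sqrt{\log(1+\mathcal N(\varepsilon,\mathcal H))}\,d\varepsilon<\infty.$$
The following bound and its proof, by symmetrization and Dudley's chaining, are classical (see [8] and [11]).

**Lemma 2.1.** *For all $N\ge1$ and $p\ge1$, we have $s_N\le48\sqrt p\,I(\mathcal H)/\sqrt N$.*

*Proof.* Let $\theta_i$ be independent uniform signs. For $t\in\mathbb R^m$ with Euclidean norm $|t|$, put $R_t=\sum_i\theta_it_i$. Termwise comparison with a Gaussian sum gives $\mathbb ER_t^{2j}\le(2j-1)!!\,|t|^{2j}\le j^j|t|^{2j}$. Taking $j=\lceil q/2\rceil\le q$, we get $\|R_t\|_q\le\sqrt q\,|t|$ for $q\ge1$.

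Let $A$ be a nonempty finite set of vectors of norm at most $r$. With $q=p+\log|A|\le2p\log(1+|A|)$,
$$\Big\|\max_{t\in A}|R_t|\Big\|_p\le\Big(\sum_{t\in A}\mathbb E|R_t|^q\Big)^{1/q}\le e\sqrt q\,r\le4r\sqrt{p\log(1+|A|)}.\tag{1}$$

Fix $x_1,\dots,x_m\in E$ and let $T=\{(f(x_i))_{i\le m}:f\in\mathcal H\}$. For $k\ge1$, let $A_k$ be the set of centres of a minimal cover of $T$ by balls of radius $2^{-k}\sqrt m$, so that $|A_k|\le\mathcal N(2^{-k},\mathcal H)$. Let $A_0=\{0\}$.

Each point of $A_k$ lies within $3\cdot2^{-k}\sqrt m$ of a point of $A_{k-1}$. Choose one such point for each, and apply (1) to the resulting differences, of which there are at most $|A_k|$. Moreover $\sup_T|R_t|\le\max_{A_k}|R_t|+2^{-k}m$ by Cauchy-Schwarz. Summing over $k$ therefore gives
$$\Big\|\sup_{t\in T}|R_t|\Big\|_p\le12\sqrt{pm}\sum_{k\ge1}2^{-k}\sqrt{\log(1+\mathcal N(2^{-k},\mathcal H))}\le24\sqrt{pm}\,I(\mathcal H).\tag{2}$$

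Finally, let $(\tilde\zeta^i)$ be an independent copy of $(\zeta^i)$, both independent of the signs. By Jensen's inequality and symmetry,
$$\Big\|\sup_f\Big|\sum_i\big(f(\zeta^i)-\mathbb Ef(\zeta^i)\big)\Big|\Big\|_p\le\Big\|\sup_f\Big|\sum_i\theta_i\big(f(\zeta^i)-f(\tilde\zeta^i)\big)\Big|\Big\|_p\le2\,\Big\|\sup_f\Big|\sum_i\theta_if(\zeta^i)\Big|\Big\|_p.$$
Condition on the $\zeta^i$ and apply (2) to the $m\le N$ of them that differ from $\dagger$. ∎

**Remark.** The exponent of the covering balls is left loose in [2], which refers to [4], where it is $2$. Any other exponent $q\ge1$ gives the same lemma with another absolute constant. For $q>2$ the covering numbers only increase.

For $q<2$, let $v(t)$ be the shattering dimension of $\mathcal H$ at scale $t$, and let $D(t)$ be the logarithm of its uniform $L^2$ packing number. By [10, Theorem 1.2], $\int_0^\infty\sqrt D\le C\int_0^\infty\sqrt v$ with $C$ absolute. On a $t$-shattered set of size $v$ with its uniform measure, an $L^q$-ball of radius $t/8$ contains at most a fraction $e^{-v/8}$ of the $2^v$ shattering functions, by Hoeffding's inequality. So $v(t)$ is at most $8$ times the logarithm of the $L^q$ covering number at radius $t/8$, which gives the claim. This remark is not used below.

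## 3. NON-LINEAR PARTICLE FILTERS FOR MEAN-FIELD SIGNALS

In [2] the signal and its observations take values in Euclidean spaces and satisfy
$$\begin{cases}X_{n+1}=X_n+b(X_n,\rho_n)\Delta t+\sigma_n^X\Delta W_n^X,\qquad X_0\sim\eta_0,\\ Y_n=h(X_n)+\sigma_n^YW_n^Y.\end{cases}\tag{3}$$
The noises $\Delta W_n^X$ and $W_n^Y$ are independent centred Gaussian vectors with covariances $\Delta t\,\mathrm{Id}$ and $\mathrm{Id}$. The noise levels are positive and $h$ is bounded. The drift is measurable, and
$$|b(x,\mu)-b(x,\nu)|\le L\,\|\mu-\nu\|_{\mathcal H}.$$
The measure $\rho_n$ is either the law $\pi_n$ of $X_n$ or the filter $\hat\eta_n=\mathrm{Law}(X_n\mid Y_0,\dots,Y_n)$. The predictor is $\eta_n=\mathrm{Law}(X_n\mid Y_0,\dots,Y_{n-1})$.

The observations are held fixed in this section. Let $G_n(x)=\exp\big(-|Y_n-h(x)|^2/2(\sigma_n^Y)^2\big)$. Let $M_{n+1,\mu}(x,\cdot)$ be the Gaussian law with mean $x+b(x,\mu)\Delta t$ and covariance $(\sigma_n^X)^2\Delta t\,\mathrm{Id}$. Bayes' formula gives
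$$\hat\eta_n=\Psi_n(\eta_n),\qquad\eta_{n+1}=\hat\eta_nM_{n+1,\rho_n},\qquad\text{where }\ \Psi_n(\mu)=\frac{G_n\cdot\mu}{\mu(G_n)}.\tag{4}$$

We use only two facts about the recursion (4):

* **(H1)** $0\le G_n\le1$ and $g_n:=\eta_n(G_n)/\sup G_n>0$.
* **(H2)** $\|M_{n+1,\mu}(x,\cdot)-M_{n+1,\nu}(x,\cdot)\|_{tv}\le\Lambda_n\|\mu-\nu\|_{\mathcal H}$ for all $x,\mu,\nu$, with $\Lambda_n<\infty$.

For (3), the first is clear. For the second, let $\varphi$ be the centred Gaussian density with covariance $\tau^2\mathrm{Id}$. Integrating along a segment gives
$$\int|\varphi(y-w)-\varphi(y)|\,dy\le\int|w\cdot\nabla\varphi(y)|\,dy\le|w|/\tau.$$
Hence (H2) holds with $\Lambda_n=L\sqrt{\Delta t}/\sigma_n^X$.

From now on, (4) may be any recursion on a measurable space that satisfies (H1) and (H2), with kernels measurable in $(x,\mu)$. If $\mu(G_n)=0$ we set $\Psi_n(\mu)=\mu$, so that $G_n\cdot\mu=\mu(G_n)\Psi_n(\mu)$ in all cases.

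**Lemma 3.1** (One step). *Let $\mu,\rho$ be random probability measures, with any joint law, and let $\bar\mu,\bar\rho$ be deterministic ones. Then*
$$[\![\Psi_n(\mu)-\hat\eta_n]\!]\le\frac2{g_n}[\![\mu-\eta_n]\!],\tag{5}$$
$$[\![\mu M_{n+1,\rho}-\bar\mu M_{n+1,\bar\rho}]\!]\le[\![\mu-\bar\mu]\!]+\Lambda_n[\![\rho-\bar\rho]\!].\tag{6}$$

*Proof.* Rescaling $G_n$ changes neither $\Psi_n$ nor $g_n$, so assume $\sup G_n=1$. Put $\nu=G_n\cdot\mu-G_n\cdot\eta_n$. Then
$$\eta_n(G_n)\,\big(\Psi_n(\mu)-\hat\eta_n\big)=\nu-\nu(1)\Psi_n(\mu).\tag{7}$$
The last term has total variation $|\nu(1)|$, so its seminorm is at most $[\![\nu]\!]$ by (c) and (a). Also $[\![\nu]\!]\le[\![\mu-\eta_n]\!]$ by (b). This proves (5).

The difference in (6) equals
$$(\mu-\bar\mu)M_{n+1,\bar\rho}+\mu\,(M_{n+1,\rho}-M_{n+1,\bar\rho}).$$
Property (b) bounds the first term. By (H2) the second has total variation at most $\Lambda_n\|\rho-\bar\rho\|_{\mathcal H}$, so (c) and (a) bound it. ∎

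The particle filter starts from $N$ independent points $X_0^i$ of law $\eta_0$. Write $\eta_n^N$ for the empirical measure of the $X_n^i$. The filter alternates the two steps below. In every step, the new points are drawn independently given everything drawn before.

* *Selection.* Draw $\hat X_n^i$ from $G_n(X_n^i)\,\delta_{X_n^i}+(1-G_n(X_n^i))\,\Psi_n(\eta_n^N)$. The average of these $N$ laws is $\Psi_n(\eta_n^N)$. Write $\hat\eta_n^N$ for the empirical measure of the $\hat X_n^i$.
* *Mutation.* Draw $X_{n+1}^i$ from $M_{n+1,\tilde\rho_n}(\hat X_n^i,\cdot)$, where $\tilde\rho_n$ is the current estimate of $\rho_n$. The average of these $N$ laws is $\hat\eta_n^NM_{n+1,\tilde\rho_n}$.

Consider first $\rho_n=\pi_n$, so that $\pi_0=\eta_0$ and $\pi_{n+1}=\pi_nM_{n+1,\pi_n}$. The estimate $\tilde\rho_n=\pi_n^d$ is the empirical measure of $d$ auxiliary particles $Z_n^i$. They start independently from $\eta_0$, move by $Z_{n+1}^i\sim M_{n+1,\pi_n^d}(Z_n^i,\cdot)$, and undergo no selection.

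**Theorem 3.2.** *Let $\rho_n=\pi_n$, and assume (H1), (H2) and $I(\mathcal H)<\infty$. For each $n\ge0$ there are finite constants $c_n,c_n'$, depending only on $(g_k,\Lambda_k)_{k<n}$, such that for all $p\ge1$ and all $N,d\ge1$,*
$$\mathbb E\big(\|\eta_n^N-\eta_n\|_{\mathcal H}^p\big)^{1/p}\le48\sqrt p\,\Big[\frac{c_n}{\sqrt N}+\frac{c_n'}{\sqrt d}\Big]I(\mathcal H).$$

*Proof.* Put $u_n=[\![\pi_n^d-\pi_n]\!]$, $e_n=[\![\eta_n^N-\eta_n]\!]$ and $\hat e_n=[\![\hat\eta_n^N-\hat\eta_n]\!]$. Lemma 1.3 gives $u_0\le s_d$ and $e_0\le s_N$.

At each later step, Lemma 1.3 compares the new empirical measure with the average of the laws from which it was drawn. Lemma 3.1 compares that average with the exact measure. Thus
$$u_{n+1}\le s_d+(1+\Lambda_n)u_n,\qquad\hat e_n\le s_N+\frac2{g_n}e_n,\qquad e_{n+1}\le s_N+\hat e_n+\Lambda_nu_n.\tag{8}$$
By induction, $u_n\le a_ns_d$ and $e_n\le c_ns_N+c_n's_d$, where $a_0=c_0=1$, $c_0'=0$ and
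$$a_{n+1}=1+(1+\Lambda_n)a_n,\qquad c_{n+1}=2+\frac{2c_n}{g_n},\qquad c_{n+1}'=\frac{2c_n'}{g_n}+\Lambda_na_n.$$
Property (a) and Lemma 2.1 finish the proof. ∎

Consider now $\rho_n=\hat\eta_n$. No auxiliary system is needed. The estimate $\tilde\rho_n$ may be either the weighted measure $\Psi_n(\eta_n^N)$ or the selected measure $\hat\eta_n^N$.

**Theorem 3.3.** *Let $\rho_n=\hat\eta_n$, and assume (H1), (H2) and $I(\mathcal H)<\infty$. For each $n\ge0$ there is a finite constant $c_n''$, depending only on $(g_k,\Lambda_k)_{k<n}$, such that for all $p>0$ and all $N\ge1$,*
$$\mathbb E\big(\|\eta_n^N-\eta_n\|_{\mathcal H}^p\big)^{1/p}\le48\sqrt{\max(p,1)}\ \frac{c_n''}{\sqrt N}\,I(\mathcal H).$$

*Proof.* The left side increases with $p$, so assume $p\ge1$. Define $e_n$ and $\hat e_n$ as before. By Lemma 1.3 and (5), both $\hat e_n$ and $[\![\tilde\rho_n-\hat\eta_n]\!]$ are at most $s_N+2e_n/g_n$. Lemma 1.3 and (6) then give
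$$e_{n+1}\le s_N+(1+\Lambda_n)\big(s_N+2e_n/g_n\big).$$
So $e_n\le c_n''s_N$, where $c_0''=1$ and $c_{n+1}''=1+(1+\Lambda_n)(1+2c_n''/g_n)$. We conclude by (a) and Lemma 2.1. ∎

In both cases, the inequality for $\hat e_n$ gives the same rate for the filter $\hat\eta_n^N$.

## 4. APPLICATION TO OTHER FORMS OF THE BOUNDS

### 4.1. Random observations

For the model (3), the expectation may also be taken over the observations. If $|h|\le\beta$, then
$$\frac1{g_n}\le\frac{\sup G_n}{\inf G_n}\le\exp\Big(\frac{4\beta|Y_n|+\beta^2}{2(\sigma_n^Y)^2}\Big),\qquad|Y_n|\le\beta+\sigma_n^Y|W_n^Y|.$$
So each $1/g_n$ has moments of all orders. The constants $c_n,c_n',c_n''$ are polynomials in the $1/g_k$, so they too have all moments. Integrating over the observations, both theorems hold with these constants replaced by their $L^{\max(p,1)}$ norms.

### 4.2. Trajectories

The flows of [2] are also defined on whole trajectories. Apply Section 3 on the space $\bigsqcup_{k\ge1}E^k$. Potentials and interactions read the last point $\ell(w)$ of a path $w$, and mutation appends a new point. The particles are then the ancestral lines.

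Given a countable class $\mathcal F$ of path functionals bounded by $1$, use the class $\mathcal H^*=\{f\circ\ell:f\in\mathcal H\}\cup\mathcal F$. Hypotheses (H1) and (H2) hold with the same constants. Covering numbers are subadditive under unions, so $I(\mathcal H^*)\le I(\mathcal H)+I(\mathcal F)$. Both theorems therefore hold uniformly over $\mathcal F$, with this sum in place of $I(\mathcal H)$.

### 4.3. Acquisition processes

Theorem 2.2 of [2] is the analogue of Theorem 3.2 for particles confined to balls along the path of a sensor. The mutation is the kernel of the medium conditioned on reaching the next ball, and the potential is the probability of reaching it. We assume (H1). We read the regularity hypothesis of that theorem as
$$\sup_x\|M_{n+1,\mu}(x,\cdot)-M_{n+1,\pi_n}(x,\cdot)\|_{tv}\le\kappa_n\sum_{j=1}^{J_n}|(\mu-\pi_n)(f_{n,j})|,\qquad|f_{n,j}|\le1,\tag{9}$$
for both the free and the conditioned kernels. In particular, the finite family $(f_{n,j})$ does not vary with the function being integrated.

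Splitting $f$ into its positive and negative parts, (a) and (b) give $\|\nu(f)\|_p\le2[\![\nu]\!]$ for $|f|\le1$. So (6) holds at $\bar\rho=\pi_n$ with $\Lambda_n=2\kappa_nJ_n$. This is the only case used in (8), and the bound of Theorem 3.2 follows.

If the algorithm uses the potential $G_n'$ computed from $\pi_n^d$, apply (7) with $\nu=G_n'\cdot\eta_n^N-G_n\cdot\eta_n$ and with the selection map of $G_n'$. By (9), $[\![\nu]\!]\le e_n+\Lambda_nu_n$, so the rate is unchanged. Stopping the algorithm when all weights vanish does not change it either. On that event $|\nu(1)|=\eta_n(G_n)$, so its indicator has $L^p$ norm at most $[\![\nu]\!]/\eta_n(G_n)$.

## 5. OUTCOMES AND LIMITS

The analysis of the interacting systems reduces to the three inequalities (8). It needs no semigroup or martingale expansion, no comparison of selection kernels, no lower bound on a random normalizing constant, and no covering estimate for transformed classes. Entropy enters once, for independent particles and for $\mathcal H$ itself. Any proof needs such an estimate, because the case $n=0$ of the theorems is one.

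The recursion scheme, the identity (7) and the chaining are not new. The use of Jensen's inequality in Lemma 1.3 is a form of the familiar fact that averaging test functions does not enlarge an empirical process, and it replaces the covering-number comparison of [7]. The contribution here is the kernel seminorm, which joins these ingredients in a closed induction. We have not seen it used elsewhere.

As in [2], the constants depend on $n$. Ours grow at least exponentially, and we claim no estimate that is uniform in time.
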